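# THE SHARP ORDER OF NON-CONVEXITY OF FEASIBLE SETS IN SINGLE-ENTRY GAS NETWORKS WITH UNIFORM PRESSURE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study passive stationary gas networks with the Weymouth law, one entry and the same pressure bounds at all nodes. On a tree, the set $M$ of feasible loads is then convex. For general graphs we ask by what factor $M$ must be dilated to contain the convex combinations of its points. We determine the order of the worst case over all networks with $m$ pipes. It is $\sqrt{m/\log m}$ for two loads and $\sqrt{m/\log\log m}$ for three, and every further load adds one logarithm. For the whole convex hull it is $\sqrt{m\,(4/27)^{\log^* m}}$.

*Key words and phrases.* Gas networks, stationary states, feasible loads, convex hull, star-shapedness, iterated logarithm.

## 1. Introduction and motivation.

A load vector of a gas network is feasible if it can be transported within the pressure bounds. The shape of the set $M$ of these vectors matters for optimization under random demand (see [4]). Gugat, Schultz and Schuster [6] consider networks with one entry. For passive networks whose pressure intervals have a common point, they prove that $M$ is convex on linear graphs and star-shaped on trees. They also point out that convexity can fail on a cycle. Related qualitative results are in [10].

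For a star-shaped set, the failure of convexity can be measured. Let $\kappa_k$ be the least factor such that $\kappa_kM$ contains all convex combinations of $k$ feasible loads, and let $\kappa_\infty$ be the factor for the convex hull. Then $\kappa_k^2$ says how much the range of squared pressures has to be widened to serve such averages.

We ask how large these factors can be in passive single-entry networks with uniform pressure bounds. Let $\mathcal K_k(m)$ be the supremum of $\kappa_k$ over such networks with at most $m$ pipes. We prove, as $m\to\infty$,

$$\mathcal K_k(m)^2=\Theta\Big(\frac{m}{\log^{(k-1)}m}\Big)\quad(k\ge2\text{ fixed}),\qquad \mathcal K_\infty(m)^2=\Theta\Big(m\Big(\frac4{27}\Big)^{\log^*m}\Big).\tag{1}$$

Here $\log^{(j)}$ is the $j$-fold natural logarithm, and $\log^*m$ is the least $j$ with $\log^{(j)}m\le1$.

The closest quantitative work known to us is by Groß, Pfetsch and Skutella [5], who study sums of stationary flows under uniform bounds. Their Example 9 gives an unbounded factor on linear graphs with many entries. That mechanism is not available with one entry, where trees have factor $1$. We know of no earlier unbounded examples or sharp estimates in this case.

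Two ingredients of our constructions have predecessors. Iterated nonlinear means are known to produce harmonic measures that are far from subadditive ([1, 7], see also [8]). Lemma 3.3 is a version of this effect with few nodes. Separating the scales of conductances, so that a circuit acts in one direction, is familiar from resistive networks [9]. Circuits approximating minima and maxima appear in [11].

Section 2 fixes the model. Section 3 proves the lower bounds in (1). The matching upper bounds follow in Section 4 for fixed $k$ and in Section 5 for the convex hull.

## 2. Mathematical modeling.

### 2.1. Model description.

Let $G$ be a connected graph with $m$ edges, an entry $v_0$ and exits $v_1,\dots,v_n$. The flow $q_e$ from $z'$ to $z$ along an edge $e$ satisfies

$$p_{z'}^2-p_z^2=\phi_e|q_e|q_e,\qquad \phi_e>0.$$

A load $b\in\mathbb R^n_{\ge0}$ belongs to $M$ if there are such flows, with net inflow $b_i$ at $v_i$ and all pressures in $[p^{\min},p^{\max}]$. Here $0\le p^{\min}<p^{\max}$, and after scaling we may assume $(p^{\max})^2-(p^{\min})^2=1$.

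Put $F(t)=t|t|$, $\psi=F^{-1}$, and call $c_e=\phi_e^{-1/2}$ the *conductance* of $e$. Distinguishing signs gives

$$|F(s+t)-F(s)-F(t)|\le2|st|,\qquad |F(s+t)-F(t)|\ge s^2/2.\tag{2}$$

For a node function $f$ and an edge directed from $z'$ to $z$, write $df=f(z)-f(z')$. For a node set $K$, direct all edges with exactly one end in $K$ into $K$. We write $c(K)=\sum c_e$ and $\langle a\rangle_K=\sum c_ea_e$ for sums over these *entering* edges, and $b(K)$ for the total load in $K$.

### 2.2. Model characterization.

For $b\in\mathbb R^n$, the pressure loss $g=p_0^2-p^2$ is characterized by $g(v_0)=0$ and

$$\langle\psi(dg)\rangle_K=b(K)\qquad\text{whenever }v_0\notin K.\tag{3}$$

There is exactly one solution $g(b)$, the minimizer of $\frac23\sum c_e|dg|^{3/2}-b^Tg$ (see [2]). It satisfies $g(tb)=t^2g(b)$ for $t\ge0$. The monotonicity in the next lemma is well known [12].

**Lemma 2.1.** *If $b\le b'$, then $g(b)\le g(b')$. Moreover, $M=\{b\ge0:\max g(b)\le1\}$. Hence $\kappa_k^2$ is the supremum of $\max g(\bar b)$ over all convex combinations $\bar b$ of $k$ feasible loads.*

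*Proof.* If $K=\{g(b)>g(b')\}$ were nonempty, (3) would give $b(K)>b'(K)$. In particular $g(b)\ge0$ for $b\ge0$, so it is best to take $p_0=p^{\max}$. The last claim follows from homogeneity. □

**Example 1.** On a tree, the components of $g$ are sums of squares of linear forms for $b\ge0$. Thus $\kappa_\infty=1$.

**Example 2.** With individual pressure bounds there is no estimate in terms of $m$. Join two exits to $v_0$ by pipes with $\phi_e=1$. Allow squared pressures in $[1,2]$ at $v_0$ and in $[1,1+\eta]$ at the exits, where $0<\eta<1$. Feasibility forces $b_1^2-b_2^2\le\eta$. The loads $(1,1)$ and $(\sqrt\eta,0)$ are feasible, but their midpoint has $b_1^2-b_2^2\ge\sqrt\eta/2$.

**Example 3.** With several entries the logarithms disappear. On a linear graph with $m=4j$ and $\phi_e=1$, repeat the flow pattern $(1,-\sqrt2,1,0)$ or the pattern $(1,0,1,-\sqrt2)$. Both have the same entries and exits, and the squared pressure varies by $2$. For their average it varies by at least $m/4$.

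## 3. Networks with a strongly non-convex feasible set.

We first work with networks in which each node depends only on earlier nodes. Let $\mu(x,y,z)$ be the solution of $\psi(\mu-x)+\psi(\mu-y)+\psi(\mu-z)=0$. This mean is monotone and commutes with all affine maps of $\mathbb R$. Note that $\mu(2,1,1)=6/5$.

**Definition 3.1.** A *cascade* of size $n$ has nodes $v_0,\dots,v_n$. Each $v_i$ with $i\ge1$ has one, two or three earlier nodes as inputs, repetitions allowed. A *scenario* is a vector $\beta\ge0$ supported on the nodes with one input. It assigns the value $0$ to $v_0$. In terms of the input values, it assigns to $v_i$ the value

$$x+\beta_i^2,\qquad(1-\eta_i)x+\eta_iy\qquad\text{or}\qquad\mu(x,y,z),$$

where $\eta_i\in(0,1)$ is fixed. A *$(k,T)$-cascade* comes with $k$ scenarios, in each of which all values are at most $1$, and an output node whose value for their arithmetic mean is at least $T$.

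Values are nonnegative and homogeneous of degree two in $\beta$. A $(k,T)$-cascade has size at least $T$, because all $\beta_i$ are at most $1$.

**Lemma 3.2.** *A $(k,T)$-cascade of size $n$ yields a network with $n$ exits, at most $3n$ edges and $\kappa_k^2\ge T/2$.*

*Proof.* The three rules have the form $\sum_z\lambda_{iz}\psi(\hat g_i-\hat g_z)=\beta_i$, with weights $1$, $(\sqrt{1-\eta_i},\sqrt{\eta_i})$ and $(1,1,1)$. These equations define $\hat g(\beta)$ recursively and continuously for all $\beta\in\mathbb R^n$.

Join $v_i$ to each input $z$ by an edge of conductance $\varepsilon^i\lambda_{iz}$, and put $b_i=\varepsilon^i\beta_i$. For fixed $\delta>0$, the function $\hat g(\beta\pm\delta\mathbf 1)$ is the pressure loss of a load with components $\varepsilon^i(\beta_i\pm\delta+O(\varepsilon))$. By Lemma 2.1, $g(b)$ lies between these two functions for small $\varepsilon$. Hence $g(b)\to\hat g(\beta)$ as $\varepsilon\to0$. Since $\beta\mapsto b$ is linear, the claim follows. □

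**Lemma 3.3.** *For $0<\eta\le1/2$ there is a gate of $O(\log^3(1/\eta))$ three-input nodes whose output $P_\eta(x_1,x_2,x_3)$ satisfies*

$$x_{(2)}-\eta(x_{(2)}-x_{(1)})\le P_\eta\le x_{(2)}+\eta(x_{(3)}-x_{(2)}),$$

*where $x_{(1)}\le x_{(2)}\le x_{(3)}$ are the ordered inputs.*

*Proof.* Fix $d$ and consider $a\in\mathbb N_0^3$ with $|a|=a_1+a_2+a_3\le d$. For $|a|=d$, let $Y_a$ be an input $x_i$ with $a_i\ge d/3$. For $|a|<d$, let $Y_a=\mu(Y_{a+e_1},Y_{a+e_2},Y_{a+e_3})$. The output $Y_0$ uses $O(d^3)$ nodes.

For $x=e_i$, downward induction gives $Y_a\le2^{a_i-d/3}(6/5)^{d-|a|}$. Since $6/5<2^{1/3}$, we obtain $Y_0\le\eta$ with $d=O(\log(1/\eta))$. Every $x$ satisfies $x\le x_{(2)}\mathbf 1+(x_{(3)}-x_{(2)})e_i$ for some $i$. This proves the upper bound. The lower bound follows by passing to $-x$. □

**Lemma 3.4.** *For $T\ge2$ there is a $(2,T)$-cascade of size $O(T\log T)$.*

*Proof.* Fix $L\ge2$. Write $u^1,u^2,w$ for the values in the two scenarios and for their mean. Call a node *$(s,t,\tau)$-good* if

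$$u^1\le2^{-s}+\tau2^{-L},\qquad u^2\le2^{-t}+\tau2^{-L},\qquad16w\ge\tau-s-t.$$

We keep registers $(s,t)\in\{0,\dots,L\}^2\setminus\{(0,0)\}$, each pointing to a node. In round $0$ they are all set to $v_0$. In rounds $\tau=1,\dots,2^L$, each register that is updated is set to a new $(s,t,\tau)$-good node, as follows.

First, for each $s\ge1$, attach a one-input node to register $(s,1)$, which was updated in round $\tau-1$. Give it $\beta^1=0$ and $\beta^2=2^{-1/2}$. This raises $u^2$ by $1/2$ and $w$ by $1/8$, so the new node is $(s,0,\tau)$-good. It goes into register $(s,0)$. The registers $(0,t)$ are treated symmetrically.

Next, update those $(s,t)$ with $s,t\ge1$ for which $\pi=2^{\min(s,t)-1}$ divides $\tau$, in order of increasing $s+t$. Let $X,Y,Z$ be the nodes in the registers

$$(s-1,t),\qquad(s,t-1),\qquad(\min(s+1,L),\min(t+1,L)).$$

The first two have been updated in this round. The third was last updated in a round between $\tau-2\pi$ and $\tau-1$. The new node is

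$$(1-\eta)P_{\eta/2}(X,Y,Z)+\eta Z,\qquad\eta=1/(8\pi).$$

At $X,Y,Z$ the quantity $2^s(u^1-\tau2^{-L})$ is at most $2,1,\frac12$, respectively. For $s=L$, the last bound holds because $Z$ comes from an earlier round. At the new node this quantity is therefore at most $(1-\eta)(1+\eta/2)+\eta/2\le1$. The same argument applies to $u^2$.

At $X,Y,Z$ the quantity $16w-(\tau-s-t)$ is at least $1,1,-2\pi-2$. At the new node it is at least $1-\frac32\eta(2\pi+3)\ge0$. So the new node is good.

All values $u^1,u^2$ are at most $2$, since the one-input nodes are good and all other nodes are means. At the end, register $(1,0)$ has $16w\ge2^L-1$. Dividing the scenarios by $\sqrt2$ gives a $(2,(2^L-1)/32)$-cascade. At most $2L$ registers have $\min(s,t)=i$, so its size is $O(L2^L\sum_{i\ge1}i^32^{-i})=O(L2^L)$. □

**Lemma 3.5.** *Let a $(k,T)$-cascade of size $n$ and an integer $Q\ge2$ be given. Let $(k',r)$ be $(k+1,k+1)$ or $(3k,3)$. Then there is a $(k',(Q-1)(1-1/r)^2T)$-cascade of size at most $Q(rn+C_r\log^3Q)$.*

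*Proof.* Take $r$ copies of the cascade with a common root $o$ and outputs $z_1,\dots,z_r$. In the first case, scenario $j\in\mathbb Z_{k+1}$ gives copy $i$ the old scenario $\beta^{j-i}$, where $\beta^0=0$. In the second case, scenario $(j,l)\in\{1,2,3\}\times\{1,\dots,k\}$ gives $0$ to copy $j$ and $\beta^l$ to the other copies. In both cases every scenario leaves one copy unloaded, and each copy receives $1-1/r$ times the old mean.

Put $\eta=1/(rQ^2)$, $y_1=z_1$ and $y_i=P_\eta(o,y_{i-1},z_i)$. By Lemma 3.3, $y_r\le Q^{-2}$ in every scenario, while $y_r\ge(1-Q^{-2})(1-1/r)^2T$ for the mean.

Connect $Q$ such pieces in series, using $y_r$ as the next root. Values add, so they are at most $1+1/Q$ in every scenario. Dividing the scenarios by $\sqrt{1+1/Q}$ gives the claim. □

**Theorem 3.6.** *The lower bounds in (1) hold.*

*Proof.* Let $E_k(T)$ be the least size of a $(k,T)$-cascade divided by $T$, and let $E_\infty=\min_kE_k\ge1$. For large $T$, apply Lemma 3.5 to a $(k,T')$-cascade with $T'=\log^4T$ and $Q=\lceil(1-1/r)^{-2}T/T'\rceil+1$. This gives

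$$E_{k'}(T)\le\frac{r}{(1-1/r)^2}\Big(1+\frac{C_r'}{\log T}\Big)E_k(\log^4T).$$

With $k'=k+1$, Lemma 3.4 and induction yield $E_k(T)=O(\log^{(k-1)}T)$.

With $r=3$, the leading factor is $27/4$. For large $T$ we have $T'^{1/5}\le\log(T^{1/5})$ and $\log T'\le\frac12\log T$. So the iteration $T\mapsto T'$ reaches a bounded range within $\log^*T$ steps, and the product of the error factors is bounded. Hence $E_\infty(T)=O((27/4)^{\log^*T})$.

Now let $T$ be a small constant times the respective expression in (1), and use Lemma 3.2. □

## 4. Convex combinations of a fixed number of feasible loads.

We compare the pressure loss of the average with a random combination of the given losses. Let $j\ge1$ and $R\ge1$, and define

$$S_0=1,\qquad A_l=\exp(RS_{l-1}^2),\qquad S_l=S_{l-1}+A_l.$$

Put $\alpha_0=1$. Let $\alpha_1,\dots,\alpha_j$ be independent, with $\log\alpha_l$ uniform on $[0,\log A_l]$.

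**Lemma 4.1.** *Let $a\in\mathbb R$, $x_0,\dots,x_j\in[-1,1]$ and $\xi_l=\alpha_lx_l$. There is a random variable $X\ge0$ with $\mathbb EX\le8j/R$ such that*

$$a\le\sum_l\xi_l\quad\Longrightarrow\quad F(a)-\sum_lF(\xi_l)\le X.$$

*Proof.* Put $r_l=a-\sum_{i>l}\xi_i$ and $D_l=F(r_l)-\sum_{i\le l}F(\xi_i)$. Let $X=X_1+\dots+X_j$, where

$$X_l=2|\xi_lr_{l-1}|\,\mathbf 1\{|r_{l-1}|\le2S_{l-1}\}.$$

We have $r_{l-1}=r_l-\xi_l$, and $r_l$ is independent of $\xi_l$. Unless it vanishes, $\xi_l$ has density at most $1/(|\xi_l|\log A_l)$. Thus $\mathbb EX_l\le8S_{l-1}^2/\log A_l=8/R$.

Assume $a\le\sum\xi_l$. Then $D_0\le0$ and $r_{l-1}\le S_{l-1}$. If $D_l>0$ and $r_{l-1}<0$, then (2) gives

$$r_{l-1}^2/2\le F(\xi_l)-F(r_l)\le-\sum_{i<l}F(\xi_i)\le S_{l-1}^2.$$

So $D_l>0$ implies $|r_{l-1}|\le2S_{l-1}$, and then $D_l\le D_{l-1}+X_l$ by (2). Induction gives $D_j\le X$. □

**Theorem 4.2.** *Let $k\ge2$ and $\log^{(k-1)}n\ge8$. Every network as in Section 2.1 with at most $n$ exits satisfies*

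$$\kappa_k^2\le\sqrt n+\frac{128(k-1)(k+2)\,n}{\log^{(k-1)}n}.$$

*Hence the first formula in (1) holds, whether the size is measured by edges or by nodes.*

*Proof.* Put $j=k-1$. Let $\bar b$ be a convex combination of $b^0,\dots,b^j\in M$, and put $u^l=g(b^l)$ and $w=g(\bar b)$.

The at most $(k+1)n$ node equations for these functions are linear in the conductances. Keep the conductances on a spanning tree. By Carathéodory's theorem for cones, the others can be replaced by nonnegative ones, at most $(k+1)n$ of them nonzero. So we may assume $m\le(k+2)n$.

Call a directed edge *admissible* if $\psi(dw)\le\sum_l\alpha_l\psi(du^l)$. Every node can be reached from $v_0$ along admissible edges. Otherwise (3), applied to the set $K$ of unreachable nodes, would give $\bar b(K)>\sum_l\alpha_lb^l(K)\ge\bar b(K)$.

Lemma 4.1 provides a variable $X_e$ for each of the $2m$ directed edges, with $dw-\sum_l\alpha_l^2du^l\le X_e$ if $e$ is admissible. Summing along a simple admissible path and taking expectations gives

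$$\max w\le S_j^2+16jm/R.$$

We have $S_1^4\le e^{8R}$. For $l\ge1$ we have $8R\le S_l^2$, hence $S_{l+1}^4\le\exp(8RS_l^2)\le\exp(S_l^4)$. The choice $R=\frac18\log^{(j)}n$ therefore gives $S_j^4\le n$ and the stated bound. Theorem 3.6 and $n\le m$ give the last claim. □

## 5. The convex hull of the feasible set.

The idea is to subtract a large multiple of one randomly chosen pressure loss. What remains is built up in small subnetworks where the chosen load causes almost no flow. A subnetwork used by a fraction $p$ of the loads qualifies with probability at most $1-p$, and its contribution is scaled by $p^2$. The maximum of $p^2(1-p)$ is $4/27$. To iterate this argument, we allow boundary values and small errors.

**Definition 5.1.** A *system* consists of:

- a graph with $m$ edges, positive conductances and no isolated nodes;
- a partition of the nodes into *free* and *fixed* ones, and a free *target* $v^*$;
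- a node function $w$;
- for each $\omega$ in a finite probability space, a node function $u^\omega$ with values in $[0,1]$ and a load $b^\omega\ge0$ on the free nodes.

A *cut* is a set of free nodes containing $v^*$. With $a=\psi(dw)$, $x^\omega=\psi(du^\omega)$, $\bar b=\mathbb Eb^\omega$ and $\delta=m^{-2}$, we require for all cuts $K$ and all $\omega$ that

$$c(K)>0,\qquad|\langle x^\omega\rangle_K-b^\omega(K)|\le\delta c(K),\qquad\langle a\rangle_K\le\bar b(K)+\delta c(K).\tag{4}$$

The *height* is $w(v^*)$ minus the maximum of $w$ on the fixed nodes. Let $H(m)$ be the supremum of the heights, and put $\rho(t)=\sup_{m\ge t}H(m)/m$.

A convex combination of feasible loads gives a system with fixed node $v_0$. Since dead-end pipes can be added, $\mathcal K_\infty(m)^2\le H(m)$. By (4),

$$b^\omega(K)\le2c(K)\qquad\text{and}\qquad\langle a\rangle_K\le3c(K).\tag{5}$$

So each cut $\{w>t\}$ has an entering edge with $dw\le9$. It follows that $H(m)\le9m$.

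For the next four lemmas, fix a large integer $N$ and a system with $m\ge\exp(N^{100})$ edges. Normalize the maximum of $w$ on the fixed nodes to $0$. All implied constants are absolute. Put

$$\varepsilon=N^{-10},\qquad J=\lceil N^{1/4}\rceil,\qquad\Delta=\sqrt N.$$

*Deterministic objects.* For a free node $z$, let $\sigma(z)$ be the minimum of $c(K)$ over all cuts containing $z$. Put $\sigma=\infty$ on fixed nodes. Then $\bar b(z)\le2\sigma(z)$ by (5). Every edge $e=\{z,z'\}$ satisfies

$$\sigma(z')\ge\min(\sigma(z),c_e),\tag{6}$$

because a cut containing $z'$ either contains $z$ or is entered by $e$.

Order the free nodes by nonincreasing $\sigma$. Split them greedily into $O(m/N)$ consecutive *blocks*, each of which is a single node or has total degree at most $N$.

An edge $e=\{z,z'\}$ is *strong at* the free node $z$ if $c_e\ge\varepsilon\sigma(z)$ and $z'$ is not in a later block. Write $z\to z'$ if, in addition, $z'$ is in the same block and $w(z')\ge w(z)-2N^2$.

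Let $A(z)$ be the set of $\omega$ such that $|x_e^\omega|>\varepsilon$ for some edge $e$ that is strong at $z$ or at a node reachable from $z$ along arrows. Thus $z\to z'$ implies $A(z')\subset A(z)$. Put

$$\nu(z)=\big(\lfloor J\,\mathbb P(A(z))\rfloor+1\big)/J.$$

If $e$ is strong at some end, call this end $z_e$. If it is strong at both ends, choose one with the larger value of $w$.

*Random objects.* Draw $\omega_0$ from the probability space. Independently, draw $\alpha$ with $\log\alpha$ uniform on $[0,\ell]$, where $\ell=\frac14\log m$. Put

$$h=w-\alpha^2u^{\omega_0},\qquad\xi=\alpha x^{\omega_0},\qquad\gamma=a-\xi.$$

Then $dh=F(a)-F(\xi)$ has the sign of $\gamma$. By (2) and (4), for all edges and all cuts,

$$\gamma^2/2\le|dh|\le\gamma^2+2|\gamma\xi|,\tag{7}$$

$$\langle\gamma-1/m\rangle_K\le\bar b(K).\tag{8}$$

For $0\le t<h(v^*)$, the set $K_t=\{h>t\}$ is a cut. Put $B(t)=\bar b(K_t)$ and $s(t)=\max_{K_t}\sigma$. Both functions are nonincreasing.

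An edge *covers* the closed interval between the values of $h$ at its ends. It is *clean* if $|\xi|\le\varepsilon$, and then $|dh-dw|\le\varepsilon^2$. It is *resonant* if it is not clean and $|\gamma|\le N^{20}$.

A number $t$ is *regular* if its *window* $I=[t-N^5,t+N^5]$ has three properties: it lies in $[0,h(v^*))$, the nodes with $h\in I$ have total degree at most $N^6$, and no resonant edge covers a point of $I$.

**Lemma 5.2.** *The non-regular numbers in $[0,h(v^*))$ have expected measure $O(m/N)$.*

*Proof.* The first two conditions exclude measure at most $2N^5+4m/N$. On a given edge, $\xi$ vanishes or has density at most $1/(\ell|\xi|)$. So the edge is resonant with probability at most $2N^{30}/\ell$, and the integral of $2|\gamma\xi|$ over this event is at most $2N^{40}/\ell$. By (7), a resonant edge excludes measure at most $2N^5+N^{40}+2|\gamma\xi|$. The expected total is $O(mN^{70}/\ell)=O(m/N)$. □

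Call a point of a regular window *generic* if all edges covering it have $|\gamma|\ge\varepsilon$. An edge violating this is clean and covers length at most $3\varepsilon^2$. There are at most $N^6$ such edges, so the non-generic points of the window have measure less than $1$. For generic $t$, (8) gives

$$\varepsilon\,c(K_t)\le\langle\gamma\rangle_{K_t}\le2B(t).\tag{9}$$

**Lemma 5.3.** *If $[t,t+\Delta]$ lies in a regular window, then $B(t)\le4N^6s(t)$ and $s(t+\Delta)\le\varepsilon^{J+3}s(t)$.*

*Proof.* We start with a version of the usual capacity estimate (compare [3]). Let $f$ be a node function that is $0$ on the fixed nodes and $1$ on a cut $K$. We claim

$$\bar b(K)\le18\sum_ec_e|df|^{3/2}.\tag{10}$$

Fix $\omega$ and put $\varphi=2f-u^\omega$. For $0<r<1$, the set $\{\varphi>r\}$ is a cut containing $K$, so $b^\omega(K)\le\langle x^\omega+\delta\rangle_{\{\varphi>r\}}$. Integrate over those $r$ for which all entering edges have $d\varphi>3\delta^2$. These $r$ have measure at least $1-3m\delta^2\ge1/2$. An edge with a positive contribution has $du^\omega>-\delta^2$. It follows that $df>\delta^2$, $d\varphi\le3df$ and $x^\omega+\delta\le3\sqrt{df}$. This proves (10).

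Let $\Lambda=10^5$, and let $\chi$ be the distribution function of the uniform measure on the generic points of $[t,t+\Lambda]$. It has Lipschitz constant at most $2/\Lambda$. Take $f=\chi(h)$. An edge with $df\ne0$ has $|\gamma|>N^{20}$ or $|\xi|\le\varepsilon\le|\gamma|$. In both cases $|df|\le6\gamma^2/\Lambda$, by $|df|\le1$ and by (7) respectively. Hence (10) and (9) give

$$B(t+\Lambda)\le18\sqrt{6/\Lambda}\sum_ec_e|\gamma||df|=18\sqrt{6/\Lambda}\int\langle\gamma\rangle_{K_r}\,d\chi(r)\le B(t)/2.$$

This halving holds on every subinterval of length $\Lambda$ of the window.

It follows that $B(t)\le2\bar b(\{t<h\le t+\Lambda\})\le4N^6s(t)$. For a generic $t'\in[t+\Delta-1,t+\Delta]$ we get

$$s(t+\Delta)\le c(K_{t'})\le2N^{10}B(t')\le8N^{16}\,2^{-\lfloor(\Delta-1)/\Lambda\rfloor}s(t).$$

Since $J\log N=o(\Delta)$, the second claim follows. □

Put $\Phi_0=0$, and let $\Phi_l$ be the maximum of $0$ and the values of $h$ on the first $l$ blocks. Block $l$ is *productive* if $[\Phi_{l-1},\Phi_l)$ contains a regular number and is longer than $2\Delta$. A node of such a block is *active* if $h>\Phi_{l-1}$ there. In the next two lemmas, block $l$ is productive, $\theta$ is its least value of $\sigma$, and "active" refers to this block.

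**Lemma 5.4.** *The following statements hold.*

*(i) The block has total degree at most $N$, and $\Phi_l-\Phi_{l-1}\le N^2$.*

*(ii) There is an active node $y_1$ with $h(y_1)>\Phi_l-2\Delta$ and $\sigma(y_1)\ge\varepsilon^{-J-3}\theta$.*

*(iii) If $z$ is active, then $\omega_0\notin A(z)$. Every edge $e$ that is strong at $z$ is clean and satisfies $A(z_e)=A(z)$.*

*Proof.* On $[\Phi_{l-1},\Phi_l)$, the function $s$ takes only values that $\sigma$ takes on block $l$, hence at most $N$ values. Inside the regular window it decreases strictly over each step of length $\Delta$. This gives the length bound. For $y_1$ take an active node realizing $s(\Phi_l-2\Delta)$, and use Lemma 5.3 with $s(\Phi_l-\Delta)\ge\theta$. In particular the block is not a single node. This proves (i) and (ii).

All levels used below lie in the regular window. Fix a generic $t_2\in[\Phi_l,\Phi_l+1]$ and put $U=K_{t_2}$. Since $s(t_2)\le\theta$, Lemma 5.3 and (9) give

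$$\bar b(U)\le4N^6\theta,\qquad c(U)\le\varepsilon^{-2}\theta.\tag{11}$$

Let $z$ be any node of the block with $h(z)\ge\Phi_l-N^4$, and let $e$ be strong at $z$, directed towards $z$. We show that $e$ is clean. As it is not resonant, it suffices to show $|\gamma_e|\le N^{20}$. Its other end has $h\le\Phi_l$, so (7) settles the case $dh\le1$.

If $dh>1$, choose a generic $t_1\in[h(z)-1,h(z))$ and a cut $K^*\ni z$ with $c(K^*)=\sigma(z)$. Then $e$ enters the cut $K=(K^*\cap K_{t_1})\cup U$. An edge entering $K$ that also enters $K_{t_1}$ or $U$ has $\gamma-1/m\ge\gamma/2>0$. Every other edge entering $K$ enters $K^*$ and has both ends in $\{t_1<h\le t_2\}$, so it has $\gamma-1/m\ge-2N^2$. By (8) and (11),

$$c_e\gamma_e/2\le\bar b(K^*)+\bar b(U)+2N^2\sigma(z)\le5N^6\sigma(z).$$

Thus $\gamma_e\le10N^{16}$, as required.

Along a clean arrow, $h$ drops by at most $2N^2+1$. Every node reachable from an active node is reached by at most $N$ arrows. By induction, all these nodes have $h\ge\Phi_l-N^4$, and all edges strong at them are clean. Since $\alpha\ge1$, we obtain $\omega_0\notin A(z)$ for active $z$.

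Finally, if $e$ is strong at an active node $z\ne z_e$, then $0\le w(z_e)-w(z)\le N^2+1$. Hence $z\to z_e\to z$, and $A(z_e)=A(z)$. □

**Lemma 5.5.** *Let $\mathcal E_l$ be the set of edges that are strong at an active node. Then*

$$\Phi_l-\Phi_{l-1}\le\rho(\sqrt N)\sum_{e\in\mathcal E_l}\nu(z_e)^2+O(N^{3/4}).$$

*Proof.* *Part I: Choice of a subgraph.* Let $y$ be active with $\sigma(y)\ge\varepsilon^{-3}\theta$. Call an edge *kept at* its end $z$ if $c_e\ge\varepsilon\max(\sigma(z),\sigma(y))$. Start with $C=\{y\}$. Repeatedly add to $C$ the other end $z'$ of an edge kept at a node of $C$, provided $z'$ is active and $\nu(z')=\nu(y)$. Let $G_y$ consist of the edges kept at nodes of $C$, and let $m_y\le N$ be their number. Declare $C$ free, the other nodes of $G_y$ fixed, and $y$ the target.

By (6) and induction, all nodes of $G_y$ have $\sigma\ge\varepsilon\sigma(y)>\theta$. So none lies in a later block or in $U$, and an edge kept at $z\in C$ is strong at $z$. All edges of $G_y$ are therefore clean. If such an edge leads from $z$ to an active node $z'$, then $|dw|\le N^2+1$, so $z\to z'$. This has three consequences:

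- Every active fixed node of $G_y$ has $\nu<\nu(y)$.
- Every edge of $G_y$ lies in $\mathcal E_l$ and has $\nu(z_e)=\nu(y)$.
- For $\omega\notin A(y)$ we have $|x^\omega|\le\varepsilon$ on $G_y$.

*Part II: The subgraph is a system.* Let $y\in K\subset C$, and mark sums in $G_y$ by a prime. The set $\tilde K=K\cup U$ is a cut of the original system, so $c(\tilde K)\ge\sigma(z)$ for all $z\in K$. The edges entering $\tilde K$ are:

(a) all edges of $G_y$ entering $K$;

(b) at most $N$ further edges entering $K$, each with $c_e\le\varepsilon c(\tilde K)$ and $dh\ge-N^2-1$, hence $\gamma\ge-2N$;

(c) some edges entering $U$, which have $\gamma>0$ and total conductance at most $c(U)$.

By (11) and (5), $c(U)\le\varepsilon c(\tilde K)$ and $b^\omega(U)\le2\varepsilon c(\tilde K)$. In particular $c'(K)\ge c(\tilde K)/2>0$. Apply (4) and (8) to $\tilde K$, and use $|a-\gamma|\le\varepsilon$ on $G_y$. This gives

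$$|\langle x^\omega\rangle'_K-b^\omega(K)|=O(N^{-9})c'(K),\qquad\langle a\rangle'_K\le\bar b(K)+O(N^{-8})c'(K).$$

For $\omega\notin A(y)$, the first estimate shows $b^\omega(K)=O(N^{-9})c'(K)$. So in the second estimate we may replace $\bar b$ by $\mathbb E[b^\omega\mathbf 1_{A(y)}]$.

Give each $\omega\in A(y)$ the probability $\mathbb P(\omega)/\nu(y)$, and put the remaining mass on a new point with $u=0$ and $b=0$. Replace $w$ by $w/\nu(y)^2$, which divides $a$ by $\nu(y)\ge1/J$. Then (4) holds in $G_y$ with error $O(JN^{-8})\le m_y^{-2}$.

Let $y'$ be a fixed node of $G_y$ with the largest value of $w$. Since $G_y$ is connected and clean, $h-w$ varies by at most $1$ on it. We conclude

$$h(y)-h(y')\le\nu(y)^2H(m_y)+1\le\nu(y)^2\big(\rho(\sqrt N)m_y+9\sqrt N\big)+1.\tag{12}$$

*Part III: Summation.* Start with $y_1$ from Lemma 5.4, and put $y_{i+1}=y_i'$ as long as $y_i$ is active. Along the active nodes $\nu$ decreases strictly. So there are at most $J+1$ steps, and the graphs $G_{y_i}$ have no common edges. In each step $\sigma(y_i)\ge\varepsilon^J\sigma(y_1)\ge\varepsilon^{-3}\theta$, as required in Part I. The last node is neither active nor in a later block, so it has $h\le\Phi_{l-1}$. Summing (12) and using $\nu\le2$ proves the lemma. □

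**Theorem 5.6.** *There are constants $c,C>0$ such that, for the networks of Section 2.1 and all $m\ge1$,*

$$c\,m\,(4/27)^{\log^*m}\le\mathcal K_\infty(m)^2\le C\,m\,(4/27)^{\log^*m}.$$

*Proof.* The lower bound follows from Theorem 3.6 and $\kappa_\infty\ge1$.

For the upper bound, consider the system fixed above. We have $w(v^*)\le h(v^*)+\sqrt m$. Each point of $[0,h(v^*))$ is non-regular, lies in an interval $[\Phi_{l-1},\Phi_l)$ of length at most $2\Delta$, or lies in the interval of a productive block.

The sets $\mathcal E_l$ are disjoint, since $z_e$ lies in block $l$ for $e\in\mathcal E_l$. By Lemma 5.4, an edge $e$ belongs to one of them with probability at most $1-\mathbb P(A(z_e))$. The number $\nu(z_e)$ is deterministic, and

$$\max_{0\le p\le1}(1-p)(p+1/J)^2\le\tfrac4{27}+\tfrac3J.$$

Take expectations and use Lemmas 5.2 and 5.5, together with $\rho\le9$. We obtain

$$\frac{H(m)}m\le\frac4{27}\,\rho(\sqrt N)+O(N^{-1/4})\qquad\text{for all }m\ge\exp(N^{100}).$$

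Let $m_0$ be a large integer and $m_{i+1}=\lceil\exp(m_i^{200})\rceil$. The choice $N=m_i^2$ gives

$$\rho(m_{i+1})\le\tfrac4{27}\rho(m_i)+O(m_i^{-1/2}).$$

Since $\sum_i(27/4)^im_i^{-1/2}$ converges, $\rho(m_i)=O((4/27)^i)$. Moreover $m_{i+1}^{201}\le\exp(m_i^{201})$, so $m_i\le m<m_{i+1}$ implies $\log^*m\le i+O(1)$. For such $m$, the claim follows from $\mathcal K_\infty(m)^2\le H(m)\le m\rho(m_i)$. For $m<m_0$ it follows from $H(m)\le9m$. □

## 6. Conclusion.

For passive Weymouth networks with one entry and uniform pressure bounds, the feasible set is convex on trees. With cycles, the midpoint of two feasible loads can require a range of squared pressures that is larger by a factor of order $m/\log m$, and this is the worst case. Each additional load strictly increases the worst-case order. For the convex hull the order is $m(4/27)^{\log^*m}$, just below the linear growth that several entries allow.

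Our extremal networks have resistances of very different sizes, and we have not tried to make them planar. The sharp order for planar networks or for a bounded ratio of resistances remains open. We also do not know whether Theorem 5.6 holds with the number of nodes in place of the number of edges, as Theorem 4.2 does.

## REFERENCES

[1] V. Alvarez, J. M. Rodríguez and D. V. Yakubovich, Estimates for nonlinear harmonic "measures" on trees, *Michigan Math. J.*, **49** (2001), 47–64.

[2] G. Birkhoff and J. B. Diaz, Non-linear network problems, *Quart. Appl. Math.*, **13** (1956), 431–443.

[3] P. Börner, M. Klimm, A. Lutz, M. E. Pfetsch, M. Skutella and L. Strubberg, Valid cuts for the design of potential-based flow networks, arXiv:2503.22327.

[4] C. Gotzes, H. Heitsch, R. Henrion and R. Schultz, On the quantification of nomination feasibility in stationary gas networks with random load, *Math. Methods Oper. Res.*, **84** (2016), 427–457.

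[5] M. Groß, M. E. Pfetsch and M. Skutella, On the complexity of instationary gas flows, arXiv:1708.08748.

[6] M. Gugat, R. Schultz and M. Schuster, Convexity and starshapedness of feasible sets in stationary flow networks, *Netw. Heterog. Media*, **15** (2020), 171–195.

[7] R. Kaufman, J. G. Llorente and J.-M. Wu, Nonlinear harmonic measures on trees, *Ann. Acad. Sci. Fenn. Math.*, **28** (2003), 279–302.

[8] J. G. Llorente, J. J. Manfredi and J.-M. Wu, $p$-Harmonic measure is not additive on null sets, *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)*, **4** (2005), 357–373.

[9] B. Scellier and S. Mishra, A universal approximation theorem for nonlinear resistive networks, arXiv:2312.15063.

[10] L. Schewe, M. Schmidt and J. Thürauf, Structural properties of feasible bookings in the European entry-exit gas market system, *4OR*, **18** (2020), 197–218.

[11] H. J. van Waarde, B. Scellier and E. T. Nguyen, Target-clamped contrastive learning in nonlinear resistive networks with monotone elements, arXiv:2611.24162.

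[12] M. Vuffray, S. Misra and M. Chertkov, Monotonicity of dissipative flow networks renders robust maximum profit problem tractable: General analysis and application to natural gas flows, arXiv:1504.00910.
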